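# A Universally Optimal Message-Passing Solver for Laplacian Systems and Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, for every weighted graph $G$ and up to a constant factor, how many rounds of message passing are needed to solve a Laplacian system or compute an electric flow to constant accuracy. We consider all deterministic algorithms that operate on computation trees and are stable, meaning that their relative error is bounded on all covers of $G$. The answer is a parameter $\tau(G)$ defined through a harmonic map from the graph to itself. It is at most the radius on weighted trees, and it is of the order of the inverse square root of the spectral gap on every unweighted graph without leaves. The lower bound holds even for nonlinear algorithms that are designed for $G$ and send unbounded messages. The upper bound is attained on all graphs by one algorithm: Min-Sum run on power series, with a delay on each edge that is computed from the ordinary Min-Sum messages. This algorithm sends two numbers per message and reaches accuracy $\varepsilon$ in $O(\tau(G)\log 1/\varepsilon)$ rounds, with no further dependence on the size, the degrees, or the weights.

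## 1. Introduction

<u>Voltage and flow problems.</u> View a weighted graph as a network of resistors, and inject a current at each node. The voltage problem asks for the resulting potentials, which solve a linear system in the Laplacian. The flow problem asks for the currents on the edges. Rebeschini and Tatikonda (2019) approached both problems by message passing, in search of a solver that is deterministic, distributed, and free of global graph constructions. Their proposal raises a basic question. On a given weighted graph, how fast can message passing be, and which algorithm attains that speed?

<u>Previous literature on distributed Laplacian solvers.</u> One line of work adapts the machinery that began with Spielman and Teng (2014). Forster et al. (2021) solve Laplacian systems in $n^{o(1)}(\sqrt n+\mathrm{diameter})\log(1/\varepsilon)$ rounds of the CONGEST model. Anagnostides et al. (2021) come within a factor $n^{o(1)}$ of the optimum on each topology known in advance, a guarantee called universal optimality. These solvers use node identifiers, randomness, and recursive sparsification.

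A second line of work studies local iterations. Chebyshev acceleration takes $O(\lambda^{-1/2}\log 1/\varepsilon)$ rounds, where $\lambda$ is the spectral gap (Golub and Varga, 1961). Lower bounds of order $\lambda^{-1/2}$ in decentralized optimization are proved on path-like networks (Scaman et al., 2017). They do not determine the complexity of a given graph, whose diameter may be much smaller than $\lambda^{-1/2}$.

<u>Min-Sum algorithm.</u> Rebeschini and Tatikonda (2019) express the error of Min-Sum through random walks on computation trees. They obtain rates for flows on cycles, and for regular graphs with equal weights under decay assumptions that they test numerically. For consensus, Moallemi and Van Roy (2006) analyze regular graphs, and Rebeschini and Tatikonda (2017) recover the Chebyshev rate with a reweighting tuned to the spectral gap.

Neither Min-Sum nor Chebyshev acceleration dominates the other. Min-Sum finds the flow on a tree in a time independent of the weights, although the gap can be arbitrarily small. On regular graphs of degree at least three it needs order $1/\lambda$ iterations (Example 1).

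<u>Results.</u> We define a parameter $\tau(G)$ through a convex quadratic program and show that it is the round complexity of stable message passing on $G$ (Theorem 9).

- Suppose that an algorithm halves the error on $G$ in $k$ rounds and has relative error at most $K$ on the covers of $G$. Then $(K+1)(k+1)=\Omega(\tau(G))$.
- Algorithm 2 never increases the error on any graph, and it halves the error on $G$ in $O(\tau(G))$ rounds. This count includes all tuning. The only global information that the nodes receive is a budget of rounds.

The implied constants are absolute. A comparison also holds for each individual right-hand side (Corollary 10). As a special case, Chebyshev acceleration is optimal among stable algorithms on *every* unweighted graph without leaves (Corollary 11).

<u>Novelty in the analysis of message passing.</u> The proof has three ingredients.

1. <u>Covers built from harmonic maps.</u> It is classical that local algorithms cannot tell a graph from its covers (Angluin, 1980), and Ruozzi and Tatikonda (2013) use covers to explain failures of Min-Sum. We turn this into a sharp bound by unfolding a harmonic map of $G$ into the plane. The equilibrium conditions that we use are those of Thurston (2019) for maps between graphs, with an added constraint on the displacement.

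2. <u>Min-Sum on power series.</u> Chebyshev polynomials solve a wave equation on the graph (Friedman and Tillich, 2004). We give each edge its own travel time, possibly zero, and solve the resulting equation by Min-Sum. Edges of delay zero are treated exactly, as in embedded-tree methods (Sudderth et al., 2004). The schedule is a retiming in the sense of Leiserson and Saxe (1991).

3. <u>Local tuning.</u> The harmonic map is a global object. We show that exit probabilities on computation trees give delays that are as good up to a constant. The construction is inspired by the barycentric extension of Douady and Earle (1986).

<u>Structure of the paper.</u> Section 2 defines the problems and the class of algorithms. Section 3 presents the new algorithm. Section 4 states the results, and Section 5 contains the main proofs. Appendix A proves a polynomial inequality.

**Remark 1 (Notation).** Each edge gives two arcs, $e=(e^-,e^+)$ and its reversal $\bar e$. The set of arcs is $\vec E$. We write $f\to e$ if $f^+=e^-$ and $f\ne\bar e$. A non-backtracking walk is a sequence $\xi=(e_1\to\dots\to e_j)$, and $|\xi|=j$. We put
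$$\nabla\varphi(e)=\varphi(e^+)-\varphi(e^-),\qquad \mathcal E(\varphi)=\sum_{e\in E}W_e\nabla\varphi(e)^2 .$$
Functions are lifted to covers without a change of notation. The symbol $\lesssim$ hides an absolute constant. If $X$ is positive semidefinite and $b$ is in its range, then the pseudoinverse $X^+$ satisfies
$$b^TX^+b=\max_\varphi\{2b^T\varphi-\varphi^TX\varphi\}.\tag{1}$$

## 2. Voltage and Flow Problems on Covers

Let $G=(V,E,W)$ be a finite, simple, connected graph with at least one edge and with weights $W_e>0$. Let $D$ be the diagonal matrix of the weighted degrees $d_v$, and let $L$ be the Laplacian, so that $\varphi^TL\varphi=\mathcal E(\varphi)$. The spectral gap $\lambda$ is the smallest positive eigenvalue of $D^{-1}L$.

<u>Voltages and flows.</u> Given $b$ with $1^Tb=0$, the solutions are $\nu^\star=L^+b$ and $x^\star_e=-W_e\nabla\nu^\star(e)$. We measure flows in the energy norm $\|x\|^2=\sum_{e\in E}x_e^2/W_e$, so that $\|x^\star\|^2=b^TL^+b$. A voltage estimate $\hat\nu$ gives the flow estimate $\hat x=-W\nabla\hat\nu$, and $\|\hat x-x^\star\|$ is then the usual $L$-norm of $\hat\nu-\nu^\star$. We therefore state the results for flows.

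<u>Computation trees.</u> A cover of $G$ is a weighted graph with a map to $G$ that sends the edges at each vertex bijectively to the edges at its image, preserving weights. The universal cover $\mathbb T$ is a tree. The computation tree of depth $k$ at an edge $e$ consists of the vertices of $\mathbb T$ within distance $k$ of an endpoint of a fixed lift of $e$.

**Definition 2 (Message passing).** Fix an orientation of each edge. A *$k$-round algorithm for $G$* assigns to each edge $e$ an arbitrary real function of the values of $b$ on the computation tree of depth $k$ at $e$. On a cover with input $b'$, its output on a lift of $e$ is the same function, applied to the values of $b'$ seen from that lift.

Every deterministic algorithm without node identifiers has this form. The definition also allows unlimited message size and unlimited advance knowledge of $G$. With $k$ equal to the diameter, such an algorithm can be exact on $G$, although it may then fail badly on graphs that it cannot distinguish from $G$. The next condition limits this failure.

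**Definition 3 (Stability).** An algorithm for $G$ is *$K$-stable* if $\|\hat x-x^\star\|\le K\|x^\star\|$ on every finite connected cover of $G$, for every input that sums to zero.

Stability asks for no progress on the covers, as the output $\hat x=0$ is $1$-stable. The Jacobi iteration is $1$-stable. So is the Chebyshev iteration for an interval $[\lambda',2]$, whether or not $\lambda'$ is the true gap, because its residual polynomial is bounded by $1$ on $[0,2]$.

## 3. Min-Sum Algorithm with Delays

The algorithm has one integer parameter $t\ge1$. It first assigns a delay to each edge, and then runs Min-Sum on power series.

### 3.1 Choice of the Delays

The numbers $C^j_e$ below are the quadratic coefficients of the ordinary Min-Sum messages for the voltage problem.

> **Algorithm 1: Delays.** Put $r=2t$.
>
> 1. Set $C^0_e=W_e$. For $j=1,\dots,r$, compute
> $$\Sigma^j_e=\sum_{f\to e}C^{j-1}_f,\qquad C^j_e=\frac{W_e\Sigma^j_e}{W_e+\Sigma^j_e}.$$
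> 2. Let $U^0_e$ be the list with the single entry $\Sigma^r_{\bar e}/(C^r_e+\Sigma^r_{\bar e})$, where $0/0=0$. For $i=0,\dots,r-1$, let $U^{i+1}_f$ be the concatenation of the lists $(1-C_e^{r-i}/W_e)\,U^i_e$ over all $e$ with $f\to e$. Whenever a list is formed, delete its entries that are at most $1/3$.
> 3. Compute $\delta_e=\sum_{i=0}^r (C_e^{r-i}/W_e)\,\mathrm{sum}(U^i_e)$.
>
> **Output:** $n_e=n_{\bar e}=\lfloor 6(\delta_e+\delta_{\bar e})\rfloor$.

The numbers $C_e^j$ are sent along $e$ and the lists $U^i_e$ along $\bar e$, which takes $4t+1$ rounds. Write $n(\xi)$ for the total delay of a walk $\xi$. The following lemma is proved in Section 5.3.

**Lemma 4.** Each list $U^i_e$ has at most two entries. Each non-backtracking walk satisfies $n(\xi)\ge|\xi|-8t$.

### 3.2 Min-Sum on Power Series

Let $z$ be a formal variable. If $n_e=0$, set $\alpha_e=\beta_e=W_e(1+z^2)$. If $n_e=n\ge1$, set
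$$\alpha_e=W_e\,n\,\frac{(1-z^2)(1+z^{2n})}{1-z^{2n}},\qquad \beta_e=W_e\,n\,\frac{2z^n(1-z^2)}{1-z^{2n}} .$$
Let $T=\Lambda t$, where the integer $\Lambda$ is an absolute constant fixed in Section 5.4.

> **Algorithm 2: Min-Sum with delays.**
>
> 1. Run Algorithm 1.
> 2. Compute the coefficients of $z^0,\dots,z^{T-1}$ in
> $$P_e=\alpha_e-\frac{\beta_e^2}{\alpha_e+\sum_{f\to e}P_f},\qquad Q_e=\beta_e\,\frac{b_{e^-}+\sum_{f\to e}Q_f}{\alpha_e+\sum_{f\to e}P_f}.$$
> Starting at order $n_e$, in each round the arc $e$ sends its next pair of coefficients if that pair can already be computed.
> 3. Compute the first $T$ coefficients of
> $$y_v=\sum_j y_{v,j}z^j=\frac{b_v+\sum_{e^+=v}Q_e}{\sum_{e^+=v}P_e}.$$
>
> **Output:** $\hat\nu_v=\frac{2}{2T+1}\sum_{j<T}(2T-2j-1)\,y_{v,j}$ and $\hat x=-W\nabla\hat\nu$. If the denominator in step 3 has constant term zero, output $\hat x_e=Q_e(0)$ instead.

With $\alpha_e=\beta_e=W_e$, step 2 would be the system of fixed-point equations of ordinary Min-Sum.

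**Proposition 5.** Algorithm 2 is well defined, sends at most two real numbers per arc and round, and stops within $T+12t+1$ rounds. The exceptional output is used exactly when all delays vanish, and it then equals $x^\star$.

*Proof.* Let $\sigma_e$ be the maximum of $|\xi|-n(\xi)$ over the non-backtracking walks that end with $e$. By Lemma 4, $1-n_e\le\sigma_e\le8t$. Moreover, $\sigma_f\le\sigma_e+n_e-1$ whenever $f\to e$.

Since $z^{n_e}$ divides $\beta_e$, the coefficients of $(P_e,Q_e)$ of order less than $n_e$ are those of $(\alpha_e,0)$, and both endpoints know them. The coefficients of order $j\ge n_e$ depend only on incoming coefficients of order $j'\le j-n_e$, for which $j'+\sigma_f\le j+\sigma_e-1$. By induction on $j+\sigma_e$, they are uniquely determined and are sent by round $j+\sigma_e$. One last round exchanges $\hat\nu$, which gives the stated count.

We have $P_e(0)=W_en_e$ if $n_e\ge1$. If $n_e=0$, then $P_e(0)=W_e\Sigma/(W_e+\Sigma)$ with $\Sigma=\sum_{f\to e}P_f(0)$. These constant terms are nonnegative, so the divisions in step 2 are valid. If some edge has a positive delay, positivity propagates along a shortest path from that edge to any vertex $v$, so $\sum_{e^+=v}P_e(0)>0$.

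If all delays vanish, then $G$ is a tree by Lemma 4. Induction from the leaves shows that $P_e=0$ and that $Q_e$ is the sum of $b$ over the side of $e$ containing $e^-$. This sum is $x^\star_e$. ∎

## 4. Results for General Weighted Graphs

### 4.1 The Parameter $\tau(G)$

Treat each edge as a spring of stiffness $W_e$ inside a pipe of unit length, and let each vertex slide through the pipes for a distance at most $s$. Stiff springs contract and weak springs stretch.

Formally, let $s\ge1$ be an integer. An *$s$-displacement* selects for each vertex $v$ an incident edge $p(v)$ and a number $\rho_v\in[0,s]$. Set
$$a_{ve}=\begin{cases}-\rho_v& e=p(v),\\ \ \ \,\rho_v&e\ni v,\ e\neq p(v),\end{cases}\qquad \ell_e=(1+a_{ve}+a_{we})_+\quad\text{for } e=\{v,w\}.$$

Let $\ell^s$ be the vector of lengths that minimizes $\sum_eW_e\ell_e^2$. It is unique. Indeed, the vectors $a$ that dominate a displacement coordinatewise are exactly those with $a_{ve}\ge-s$ and $a_{ve}+a_{vf}\ge0$ for $e\ne f$. Hence $\ell^s$ minimizes a strictly convex function over a convex set.

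**Definition 6.** Let $M_s$ be the diagonal matrix with entries $m_v=\sum_{e\ni v}W_e(\ell^s_e)^2$, and put
$$\kappa_s=\max_{\varphi\text{ nonconstant}}\ \min_{c\in\mathbb R}\frac{(\varphi-c1)^TM_s(\varphi-c1)}{\mathcal E(\varphi)},\qquad \tau(G)=\min_{s\ge1}\sqrt{s^2+\kappa_s}.$$

### 4.2 Error Characterization

The next two lemmas identify
$$\Phi_s(b)=b^T(L+s^{-2}M_s)^+b$$
as the amount of energy that message passing can recover in order $s$ rounds. They are proved in Section 5.

**Lemma 7 (Any stable algorithm).** Let $\hat x$ be the output on $G$ of a $K$-stable $k$-round algorithm. For every $b$ and every $s\ge2k+3$,
$$\|\hat x\|^2\le204\,(K+1)^2\,\Phi_s(b).$$

**Lemma 8 (Min-Sum with delays).** Let $\hat x^t$ be the output of Algorithm 2. For every $b$ and every $1\le s\le t$,
$$\|x^\star\|^2-\|x^\star-\hat x^t\|^2\ \ge\ b^T\Big(\tfrac98L+\tfrac1{8t^2}M_s\Big)^+b\ \ge\ \tfrac89\Phi_s(b).$$

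### 4.3 Optimal Number of Rounds

**Theorem 9 (Universal optimality).** Let $G$ be any connected weighted graph.

1. If a $K$-stable $k$-round algorithm satisfies $\|\hat x-x^\star\|\le\frac12\|x^\star\|$ on $G$ for every $b$, then
$$\tau(G)\le30\,(K+1)(2k+3).$$
2. Algorithm 2 is $1$-stable for every $t$. If $t\ge\tau(G)$, it satisfies $\|\hat x^t-x^\star\|\le\frac12\|x^\star\|$ for every $b$. Restarting it on the residual gives relative error $\varepsilon\le\frac12$ in $O(t\log1/\varepsilon)$ rounds.

*Proof.* For part 1, let $s=2k+3$. Let $\varphi$ attain $\kappa_s$, shifted so that $c=0$ is optimal. The first-order condition is $M_s\varphi=\kappa_sL\varphi$. For $b=L\varphi$ this gives
$$\Phi_s(b)=\frac{s^2}{s^2+\kappa_s}\|x^\star\|^2\le\frac{s^2}{\tau(G)^2}\|x^\star\|^2 .$$
Since $\|\hat x\|\ge\frac12\|x^\star\|$ and $\sqrt{204}<15$, the claim follows from Lemma 7.

For part 2, stability follows by applying Lemma 8 to each cover. If $t\ge\tau(G)$, there is $s\le t$ with $\kappa_s\le t^2$. Use $\varphi=\frac45(\nu^\star-c1)$ in (1), with $c$ optimal in Definition 6. The middle term in Lemma 8 is then at least
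$$\Big(2\cdot\tfrac45-\tfrac{16}{25}\cdot\tfrac54\Big)\|x^\star\|^2=\tfrac45\|x^\star\|^2 .$$
So the relative error is at most $1/\sqrt5$. Unless the output is already exact, the remaining error is the solution for the input $b-L\hat\nu$, which the nodes know. Proposition 5 bounds the cost of each restart. ∎

Taking $s=t$ in the two lemmas gives a comparison on each input.

**Corollary 10 (Each right-hand side).** Let $\hat x$ be the output of a $K$-stable $k$-round algorithm, and let $t=2k+3$. For every $b$,
$$\|x^\star\|^2-\|x^\star-\hat x^t\|^2\ge\frac{\|\hat x\|^2}{230\,(K+1)^2}.$$

**Corollary 11 (Values of $\tau$).** Every graph has $\tau(G)\le\sqrt{1+9/\lambda}$. On a tree, $\tau(G)$ is at most the radius. If $W_e\le d_v/2$ whenever $e\ni v$, and in particular on every unweighted graph without leaves,
$$\tau(G)=\sqrt{1+1/\lambda}.$$

*Proof.* Since $\ell^1_e\le3$, we have $\kappa_1\le9/\lambda$.

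On a tree, point each vertex toward a center and let $\rho_v$ be its distance from that center. Then $\ell=0$.

Under the last hypothesis, every displacement has $\sum_{e\ni v}W_ea_{ve}=\rho_v(d_v-2W_{p(v)})\ge0$. Since $\ell_e^2\ge2\ell_e-1\ge1+2a_{ve}+2a_{we}$, its cost is at least $\sum_eW_e$. Hence $\ell^s\equiv1$, $M_s=D$, and $\kappa_s=1/\lambda$ for all $s$. ∎

**Example 1 (Regular graphs).** Let $G$ be $d$-regular with unit weights and $d\ge3$. After $k$ iterations, ordinary Min-Sum returns the central value of a Dirichlet problem on a ball of radius $k+1$ in $\mathbb T$ (Rebeschini and Tatikonda, 2019). The Green function from the center is radial, and the random walk exits in expected time at most $3(k+1)$. If $\nu^\star$ is an eigenvector for $\lambda$, the estimate is therefore $c\nu^\star$ with $|c|\le3(k+1)\lambda$. Ordinary Min-Sum thus needs order $1/\lambda$ rounds on each such graph, which is the square of the optimum.

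**Example 2 (Two expanders).** Join two $3$-regular expanders on $n$ vertices by one edge. The diameter is $O(\log n)$, but $\lambda=O(1/n)$. Every $O(1)$-stable algorithm needs $\Omega(\sqrt n)$ rounds.

**Example 3 (Uneven wires).** Let $G_0$ be a connected unweighted graph without leaves, with gap $\lambda_0$. Replace each edge by a path of $q$ edges whose resistances $1/W_e$ are arbitrary but sum to $1$. Sliding the interior vertices gives a $q$-displacement with $\ell_e=q/W_e$. It is optimal by Cauchy–Schwarz, because every displacement of a graph without leaves has $\sum_e\ell_e\ge|E|$.

Each path contributes total mass $2q^2$ to $M_q$. The squared oscillation of a function on a path is at most its energy there. Hence $\kappa_q\le2q^2(1/\lambda_0+2)$ and $\tau(G)=O(q/\sqrt{\lambda_0})$. By contrast, $\lambda\to0$ when the resistances of two disjoint edges tend to zero and the others stay bounded below. The advantage over Chebyshev acceleration is therefore unbounded.

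**Remark 12 (Scope).** The lower bound concerns deterministic algorithms as in Definition 2. It does not apply when nodes have unique identifiers or private randomness. It is a bound at constant accuracy, so we do not claim that the factor $\log1/\varepsilon$ is always needed. We count rounds in exact arithmetic and have not optimized the constants. With schoolbook multiplication of series, each arc performs $O(t)$ operations per round.

## 5. Proofs of the Error Characterization

### 5.1 Equilibrium of the Springs

Fix $s$ and write $\ell=\ell^s$. Among the optimal displacements, choose one that minimizes $\sum_v\rho_v$. Then
$$\ell_e=1+a_{ve}+a_{we}\qquad\text{for every }e=\{v,w\}.\tag{2}$$
Otherwise the right side is negative, so one endpoint, say $v$, has $p(v)=e$ and $\rho_v>0$. Slightly decreasing $\rho_v$ would then increase no length, a contradiction.

**Lemma 13.** There are unit complex numbers $\theta_{ve}$, for $e\ni v$, and real numbers $\phi_v\ge0$, such that
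$$-a_{ve}\theta_{ve}=\rho_v,\qquad\sum_{e\ni v}W_e\ell_e\theta_{ve}=\phi_v\rho_v,\qquad \phi_v=0\ \text{ unless }\rho_v=s .$$

*Proof.* The derivative of the cost in $\rho_v$ is $-2R_v$, where
$$R_v=W_{p(v)}\ell_{p(v)}-\sum_{e\ni v,\,e\ne p(v)}W_e\ell_e .$$
So $R_v=0$ if $0<\rho_v<s$, and $R_v\ge0$ if $\rho_v=s$. In these cases take $\theta_{v,p(v)}=1$, all other $\theta_{ve}=-1$, and $\phi_v=R_v/\rho_v$.

If $\rho_v=0$, then $R_v\le0$ for every choice of $p(v)$. None of the numbers $W_e\ell_e$ at $v$ exceeds the sum of the others, so they are the sides of a closed planar polygon, possibly degenerate. Let $\theta_{ve}$ be the directions of its sides, and let $\phi_v=0$. ∎

**Lemma 14.** Regard $\mathbb T$ as a metric tree with unit edges. There is a map $\Theta$ from its vertices to its points, commuting with deck transformations, such that $\operatorname{dist}(v,\Theta(v))\le s$ and $\operatorname{dist}(\Theta(v),\Theta(w))=\ell_e$ for each edge $e=\{v,w\}$.

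*Proof.* Obtain $\Theta(v)$ by traveling a distance $\rho_v$ from $v$, leaving each vertex $w$ along $p(w)$. If $p(v)=e=\{v,w\}$ and $\rho_v>1$, then (2) gives $p(w)\ne e$ and $\rho_w\ge\rho_v-1$. Hence the route never backtracks.

The distance between $\Theta(v)$ and $\Theta(w)$ is $1+\rho_v+\rho_w$ if neither endpoint selects $e$. It is $1-\rho_v+\rho_w$ if only $v$ does, and $1-\rho_v-\rho_w$ if both do. In each case it equals $\ell_e$, by (2). ∎

### 5.2 Proof of Lemma 7

<u>A cover that maps to the plane.</u> For an edge $e=\{v,w\}$, define a rigid motion of $\mathbb C$ by
$$\gamma_{vw}(\zeta)=\theta_{ve}\,(1-\overline{\theta_{we}}\,\zeta).$$
Then $\gamma_{wv}=\gamma_{vw}^{-1}$. Let $\Gamma$ be the group generated by these motions. Let $\widetilde G$ be the cover of $G$ on $V\times\Gamma$ in which $(v,\gamma)$ is adjacent to $(w,\gamma\gamma_{vw})$. Define
$$h(v,\gamma)=\gamma(0),\qquad g(v,\gamma)=\gamma(\rho_v).$$
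Clearly $|\nabla h|=1$ and $|g-h|=\rho\le s$.

Lemma 13 and (2) give $\gamma_{vw}(\rho_w)-\rho_v=\ell_e\theta_{ve}$. Write $\Delta$ for minus the Laplacian of $\widetilde G$. It follows that
$$|\nabla g(e)|=\ell_e,\qquad \Delta g=\phi\,(g-h).$$

<u>A Hardy inequality.</u> Fix $c\in\mathbb C$ and let $\psi=|g-c|^2$. At every vertex with $|h-c|\le s$,
$$\Delta\psi=m+2\phi\,\langle g-c,\,g-h\rangle\ge m .$$
Indeed, $\phi>0$ implies $|g-h|=s$, and the Euclidean inner product is then at least $s^2-s|h-c|\ge0$.

On each edge at such a vertex, $|\nabla\psi|\le(4s+1)\ell_e\le5s\ell_e$. If $\varphi$ has finite support in $\{|h-c|\le s\}$, summation by parts and Cauchy–Schwarz give
$$\sum m\varphi^2\le-\sum_eW_e\nabla(\varphi^2)(e)\,\nabla\psi(e)\le5s\,\mathcal E(\varphi)^{1/2}\Big(2\sum m\varphi^2\Big)^{1/2}.$$
Therefore
$$\sum m\varphi^2\le50\,s^2\,\mathcal E(\varphi).\tag{3}$$

<u>An indistinguishable input of small energy.</u> For a finite set $F\subseteq\Gamma$, let $F_j$ consist of the elements that stay in $F$ after right multiplication by any product of at most $j$ generators. The group of rigid motions of the plane is solvable, so $\Gamma$ is amenable. By the criterion of Følner (1955), we can choose $F$ with $|F_{k+2}|/|F|$ arbitrarily close to $1$.

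For each edge, with its fixed orientation $(v,w)$, extend the partial injection $\gamma\mapsto\gamma\gamma_{vw}$ of $F$ to a permutation. This defines a finite cover $G'$ on $V\times F$. The vertices in $V\times F_1$ have the same neighbors in $G'$ as in $\widetilde G$. Put
$$S=\{(v,\gamma):\gamma\in F_1,\ |\gamma(0)-c|\le s\},$$
$$N^+(c)=\#\{\gamma\in F:|\gamma(0)-c|\le s+1\},\qquad N^-(c)=\#\{\gamma\in F_{k+2}:|\gamma(0)-c|\le s-k-1\}.$$

Let $\nu_s=(L+s^{-2}M_s)^+b$, so that $\Phi_s(b)=\mathcal E(\nu_s)+s^{-2}\nu_s^TM_s\nu_s$. For $\varphi$ supported in $S$, we have on $G'$
$$\sum b\varphi=\sum_eW_e\nabla\nu_s(e)\nabla\varphi(e)+s^{-2}\sum m\,\nu_s\varphi .$$
Each vertex or edge of $G$ has at most $N^+(c)$ lifts that meet $S$. By Cauchy–Schwarz and (3),
$$\Big(\sum b\varphi\Big)^2\le51\,N^+(c)\,\Phi_s(b)\,\mathcal E(\varphi).$$
So the quadratic function $2\sum b\varphi-\mathcal E(\varphi)$ is bounded above on the functions supported in $S$, and it has a maximizer $\varphi^\star$. If $L'$ is the Laplacian of $G'$, then
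$$L'\varphi^\star=b\ \text{ on }S,\qquad \mathcal E(\varphi^\star)=\sum b\varphi^\star\le51\,N^+(c)\,\Phi_s(b).$$

Run the algorithm on $G'$ with input $b'=L'\varphi^\star$. This input sums to zero on each component, and its electric flow has energy $\mathcal E(\varphi^\star)$. By stability on each component, the output has energy at most $(K+1)^2\mathcal E(\varphi^\star)$.

If $\gamma$ is counted by $N^-(c)$, then every vertex within distance $k+1$ of $(v,\gamma)$ lies in $S$. The output on the lift of $e=(v,w)$ that starts at $(v,\gamma)$ is therefore exactly $\hat x_e$. Hence
$$N^-(c)\,\|\hat x\|^2\le51\,(K+1)^2N^+(c)\,\Phi_s(b).$$
Integrating over $c\in\mathbb C$ gives
$$|F_{k+2}|\,(s-k-1)^2\,\|\hat x\|^2\le51\,(K+1)^2\,|F|\,(s+1)^2\,\Phi_s(b).$$
The lemma follows, since $s+1\le2(s-k-1)$. ∎

### 5.3 Delays and Exit Probabilities

We now work on $\mathbb T$, with $r=2t$. Write $e\le o$ if some path begins with the arc $e$ and ends with the arc $o$, allowing $e=o$. Let $d(e,o)$ be the number of arcs in that path minus one.

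Removing the edge of $o$ splits $\mathbb T$ into two sides. Let $Z_o^\pm$ be the set of vertices on the side of $o^\pm$ at distance at least $r$ from $o^\pm$. Let $\Omega_o$ be the event that the random walk with conductances $W$ reaches $Z^+_o$ without first visiting $Z_o^-$. Define
$$u_o(v)=\mathbf P_v(\Omega_o),\qquad x_o(e)=W_e\nabla u_o(e),\qquad \pi_o=x_o(o),$$
$$I_e=\{o\ge e:\ u_o(e^+)>1/3\}.$$
The function $u_o$ is the voltage on the computation tree at $o$ with boundary values $0$ on $Z_o^-$ and $1$ on $Z_o^+$. It is constant if either set is empty. It is nondecreasing along every path that contains $o$.

By the series and parallel laws, $C_e^j$ is the effective conductance from $e^+$, through $e$, to the vertices on the side of $e^-$ at distance $j$ from $e^-$. In particular it is nonincreasing in $j$, and
$$u_o(o^+)=\frac{\Sigma^r_{\bar o}}{C^r_o+\Sigma^r_{\bar o}},\qquad x_o(e)=C_e^{r-i}\,u_o(e^+)\quad\text{if }e\le o,\ d(e,o)=i\le r.\tag{4}$$
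It follows that $U_e^i$ lists the values $u_o(e^+)$ for $o\in I_e$ with $d(e,o)=i$, and that
$$\delta_e=\sum_{o\in I_e}\nabla u_o(e).$$

**Lemma 15.**

(a) If $e\le f\le o$ and $o\in I_e$, then $f\in I_e$ and $o\in I_f$.

(b) The set $I_e$ is a union of at most two paths starting with $e$, each with at most $2t+1$ arcs. In particular $|I_e|\le4t+1\le5t$.

(c) If $o\in I_f$, then $x_o(f)\ge\pi_f/3$.

*Proof.* If $f\le o$, then $Z_o^+\subseteq Z_f^+$ and $Z_f^-\subseteq Z_o^-$, so $\Omega_o\subseteq\Omega_f$. Together with the monotonicity of $u_o$, this gives (a).

If $o,o'\ge e$ are incomparable, then $\bar o\le o'$. Hence $\Omega_{o'}\subseteq\Omega_{\bar o}$, which is disjoint from $\Omega_o$. Three disjoint events cannot all have probability above $1/3$, so $I_e$ has at most two maximal elements. Also $u_o(e^+)=0$ when $d(e,o)>r$. With (a), this proves (b).

Finally, (4) gives $x_o(f)\ge C^r_f/3\ge\pi_f/3$. ∎

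*Proof of Lemma 4.* The bound on the lists follows from Lemma 15(b).

Lift a non-backtracking walk $\xi$ to a path in $\mathbb T$. Let $f$ be an arc of $\xi$ other than the first $r$ and the last $r$. Then $u_f$ rises from $0$ to $1$ along $\xi$, and $u_{\bar f}=1-u_f$.

Consider the arcs $e\in\xi$ with $u_f(e^+)>1/3$ and $u_f(e^-)<2/3$. Their increments $\nabla u_f(e)$ sum to at least $1/3$. If $e\le f$, the increment is the term of $\delta_e$ indexed by $f$. Otherwise it is the term of $\delta_{\bar e}$ indexed by $\bar f$. Summing over $f$ gives
$$\sum_{e\in\xi}(\delta_e+\delta_{\bar e})\ge(|\xi|-2r)/3 .$$
Rounding loses at most one per arc, so $n(\xi)\ge2(|\xi|-2r)-|\xi|=|\xi|-8t$. ∎

The next lemma compares the local delays with the globally optimal lengths.

**Lemma 16.** There is an absolute constant $C_0$ such that, for all $1\le s\le t$ and all $\varphi\in\mathbb R^V$,
$$\sum_{e=\{v,w\}\in E}W_en_e^2\big(\varphi(v)^2+\varphi(w)^2\big)\le C_0\big(t^2\mathcal E(\varphi)+\varphi^TM_s\varphi\big).$$

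*Proof.* Replacing $\varphi$ by $|\varphi|$, we may assume $\varphi\ge0$. For an arc $e$, write $\varphi_e=\varphi(e^+)$.

In iterated sums, the first arc or edge ranges over $G$, represented by a fixed lift, and the others range over $\mathbb T$. All summands are invariant under the deck group, which acts freely. Each such sum is thus a sum over orbits of tuples, and we may change which index comes first.

<u>Step 1: path decomposition.</u> The flow $x_o$ is a sum of flows along paths $\xi$ from $Z_o^-$ to $Z_o^+$. These paths contain $o$, and their weights $\omega_o(\xi)>0$ sum to $\pi_o$. The increments of $u_o$ along each path are positive and sum to $1$. For any function $\psi$ and any set $A$ of edges, Cauchy–Schwarz gives the extremal length inequality (Duffin, 1962)
$$\sum_\xi\omega_o(\xi)\Big(\sum_{e\in\xi\cap A}|\nabla\psi(e)|\Big)^2\le\sum_\xi\omega_o(\xi)\sum_{e\in\xi\cap A}\frac{\nabla\psi(e)^2}{\nabla u_o(e)}\le\sum_{e\in A}W_e\nabla\psi(e)^2.\tag{5}$$

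Let $A_o=\{e:o\in I_e\}$. By Lemma 15, the set $\xi\cap A_o$ is empty or is a path of at most $3t$ arcs ending with $o$. Let $\operatorname{osc}_o(\xi)$ be the maximum of $|\varphi_e-\varphi_o|$ over this set, or zero if it is empty. By (5),
$$\sum_o\sum_\xi\omega_o(\xi)\operatorname{osc}_o(\xi)^2\le\sum_{e\in\vec E}|I_e|\,W_e\nabla\varphi(e)^2\le10\,t\,\mathcal E(\varphi).\tag{6}$$

Let $I'_f=\{o\in I_f:d(f,o)\le t\}$. Let $k_f$ be the number of arcs in a longest path in $I_f'$, or zero if $I_f'$ is empty. Then $|I'_f|\le2k_f$. Also $|I_f|\le4k_f$, because $I_f\ne I'_f$ forces $k_f=t+1$. Both sides of the lemma will be compared with
$$\mathcal N=\sum_{f\in\vec E}\pi_fk_f\varphi_f^2 .$$

<u>Step 2: the left side is $\lesssim\mathcal N+t^2\mathcal E(\varphi)$.</u> Splitting $I_e$ into two totally ordered sets gives
$$W_e\delta_e^2\le4\sum_{f,o\in I_e,\ f\le o}x_f(e)\,\nabla u_o(e).$$
In this sum $o\in I_f$ and $e\in A_f$. Decompose $x_f$ into paths, and note that the increments of $u_o$ on $\xi\cap A_f$ are nonnegative with sum at most $1$. We obtain
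$$\begin{aligned}\sum_{e\in\vec E}W_e\delta_e^2\varphi_e^2&\le4\sum_f\sum_{o\in I_f}\sum_\xi\omega_f(\xi)\sum_{e\in\xi\cap A_f}\nabla u_o(e)\,\varphi_e^2\\&\le8\sum_f|I_f|\sum_\xi\omega_f(\xi)\big(\varphi_f^2+\operatorname{osc}_f(\xi)^2\big)\\&\le32\,\mathcal N+400\,t^2\mathcal E(\varphi).\end{aligned}$$
The claim of this step now follows from $n_e^2\le72(\delta_e^2+\delta_{\bar e}^2)$, from $\varphi(e^-)^2\le2\varphi_e^2+2\nabla\varphi(e)^2$, and from $\delta_e\le5t$.

<u>Step 3: test functions from the harmonic map.</u> Take $\Theta$ from Lemma 14. For an arc $f$, let $1_f$ be the indicator of the side of $f^+$. Let $\chi_f(v)\in[0,1]$ be the distance from $f^-$ to the point of the edge $f$ nearest to $\Theta(v)$. Summing over all arcs $f$ counts each edge twice, so
$$\sum_f|\nabla\chi_f(e)|=2\ell^s_e,\qquad\sum_f|\chi_f(v)-1_f(v)|\le2t .$$
Moreover $\chi_f(v)=1_f(v)$ if $v$ is at distance at least $t$ from both endpoints of $f$. Define
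$$\psi_f=\varphi\,(\chi_f-1_f)+\varphi_f1_f,\qquad\Psi_o=\sum_{f:\,o\in I'_f}\frac{\psi_f}{\sqrt{k_f}},\qquad\mathcal S=\sum_{o\in\vec E}\mathcal E_{\mathbb T}(\Psi_o),$$
where $\mathcal E_{\mathbb T}$ is the energy on the whole tree.

Let $e=(v,w)$. For $f\ne e,\bar e$ we have
$$\nabla\psi_f(e)=\varphi(v)\nabla\chi_f(e)+\big(\chi_f(w)-1_f(w)\big)\nabla\varphi(e).$$
For $f=e,\bar e$ the same formula holds with the term $1_f(w)$ omitted. Therefore
$$\sum_f|\nabla\psi_f(e)|\le2\ell^s_e\varphi(v)+(2t+2)|\nabla\varphi(e)| .$$
For each $f$ with $k_f\geq1$, the vector $(k_f^{-1/2}\mathbf 1_{o\in I'_f})_o$ has Euclidean norm at most $\sqrt2$. The triangle inequality for this norm gives
$$\mathcal S=\sum_{e\in E}W_e\sum_o\nabla\Psi_o(e)^2\le2\sum_{e\in E}W_e\Big(\sum_f|\nabla\psi_f(e)|\Big)^2\lesssim\varphi^TM_s\varphi+t^2\mathcal E(\varphi).\tag{7}$$

<u>Step 4: $\mathcal N\lesssim\mathcal S+t^2\mathcal E(\varphi)$.</u> Let $\xi$ be a path in the decomposition of $x_o$, and let $o\in I_f'$. The ends of $\xi$ are at distance $2t$ from the edge $o$, hence at distance at least $t$ from the edge $f$. So the total increment of $\psi_f$ along $\xi$ is $\varphi_f$ if $f\in\xi$, and zero otherwise. By (5) and Lemma 15(c),
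$$\mathcal E_{\mathbb T}(\Psi_o)\ge\sum_\xi\omega_o(\xi)\Big(\sum_{f\in\xi:\ o\in I'_f}\frac{\varphi_f}{\sqrt{k_f}}\Big)^2\ge\frac13\sum_{\substack{f\le f'\\ o\in I'_f\cap I'_{f'}}}\frac{\pi_f\,\varphi_f\varphi_{f'}}{\sqrt{k_fk_{f'}}}.\tag{8}$$

For each $f$ with $k_f\ge1$, choose a longest path $f=f_0,\dots,f_{k_f-1}$ in $I'_f$, consistently over the lifts of $f$. Consider the pairs $(f,i)$ with $0\le i\le k_f/2$. Call a pair *good* if $k_{f_i}\le16k_f$, and *bad* otherwise.

By Lemma 15(a), the set $I'_f\cap I'_{f_i}$ has at least $k_f-i\ge k_f/2$ elements. Summing (8) over $o$ gives
$$\sum_{\text{good}}\pi_f\varphi_f\varphi_{f_i}\le24\,\mathcal S .$$
Each $f$ belongs to at least $k_f/2$ pairs, so
$$\frac{\mathcal N}2\le\sum_{(f,i)}\pi_f\varphi_f^2\le2\sum_{\text{good}}\pi_f\varphi_f\varphi_{f_i}+2\sum_{\text{bad}}\pi_f\varphi_{f_i}^2+2\sum_{(f,i)}\pi_f(\varphi_f-\varphi_{f_i})^2 .$$

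In the last two sums, fix $o=f_i$ and use $\pi_f\le3x_o(f)=3\sum_{\xi\ni f}\omega_o(\xi)$.

- A bad pair has $1\le i<k_o/32$, so each path $\xi$ contains at most $k_o/32$ such arcs $f$. The second term is therefore at most $\frac3{16}\mathcal N$.
- Each $\xi$ contains at most $3t$ arcs of $A_o$. By (6), the third term is at most $180\,t^2\mathcal E(\varphi)$.

Thus $\frac5{16}\mathcal N\le48\,\mathcal S+180\,t^2\mathcal E(\varphi)$. Combining this with Step 2 and (7) proves the lemma. ∎

### 5.4 Proof of Lemma 8

If all delays vanish, the output is exact by Proposition 5, and the lemma follows from (1). Assume from now on that some delay is positive.

<u>The subdivided graph.</u> Replace each edge with $n_e\ge1$ by a path of $n_e$ edges of weight $W_en_e$, and extend $b$ by zero. By the series law, this preserves the voltages on $V$ and the optimal energy.

Let $\bar L$ be the new Laplacian. Let $B=L_0+D_1$, where $L_0$ is the Laplacian of the edges of delay zero and $D_1$ is the degree matrix of the remaining edges. Then $\bar L\preceq2B$, and $B$ is positive definite by connectivity. With $J=I-B^{-1}\bar L$, put
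$$H(z)=(1-z)^2B+2z\bar L=B\,(I-2zJ+z^2I).$$

<u>Min-Sum solves $H(z)y=b$.</u> For an arc $e=(v,w)$, let $P=\sum_{f\to e}P_f$ and $Q=b_v+\sum_{f\to e}Q_f$. Let $P',Q'$ be the corresponding series for $\bar e$. Eliminating either unknown shows that the series $y_v,y_w$ of Algorithm 2 solve
$$(\alpha_e+P)y_v-\beta_ey_w=Q,\qquad(\alpha_e+P')y_w-\beta_ey_v=Q'.$$
The first equation gives $\alpha_ey_w-\beta_ey_v=P_ey_w-Q_e$. Summing over the arcs into $w$ yields
$$\sum_{e^+=w}(\alpha_ey_w-\beta_ey_{e^-})=b_w .\tag{9}$$

On a subdivided edge with vertices $0,\dots,n$, extend $y$ by
$$y_i=\frac{(z^i-z^{2n-i})\,y_0+(z^{n-i}-z^{n+i})\,y_n}{1-z^{2n}} .$$
Then $(1+z^2)y_i=z(y_{i-1}+y_{i+1})$ for $0<i<n$. At the endpoint $0$, and symmetrically at $n$,
$$W_en\big((1+z^2)y_0-2zy_1\big)=\alpha_ey_0-\beta_ey_n .$$
The edges of delay zero contribute $(1+z^2)L_0$ to $H(z)$. With (9), these identities say that $H(z)y=b$.

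<u>The error.</u> Since $z(1+z)/(1-z)^2=\sum_{j\ge1}(2j-1)z^j$, the output $\hat\nu$ is the restriction to $V$ of $q(J)B^{-1}b$, where $q$ is the polynomial of Proposition 17.

Let $\mu_i\in[0,2]$ be the eigenvalues of $B^{-1}\bar L$. Let $c_i$ be the coordinates of $B^{-1}b$ in a $B$-orthonormal eigenbasis. The coordinate for the eigenvalue zero vanishes, because $1^Tb=0$. Restriction to $V$ does not increase energy. With $\eta=5/T^2$, Proposition 17 therefore gives
$$\|x^\star-\hat x^t\|^2\le\sum_{\mu_i>0}\frac{c_i^2}{\mu_i}\cdot\frac{\eta}{\eta+\mu_i}=\|x^\star\|^2-b^T(\bar L+\eta B)^{-1}b .$$

Extend any $\varphi\in\mathbb R^V$ linearly along the subdivided edges, and call the extension $\bar\varphi$. Then $\bar\varphi^T\bar L\bar\varphi=\mathcal E(\varphi)$. Convexity of the square and Lemma 16 give
$$\bar\varphi^TB\bar\varphi\le\mathcal E(\varphi)+\sum_{e=\{v,w\}}W_en_e^2\big(\varphi(v)^2+\varphi(w)^2\big)\le(1+C_0)\big(t^2\mathcal E(\varphi)+\varphi^TM_s\varphi\big).$$
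Choose $\Lambda$ with $\Lambda^2\ge40(1+C_0)$, so that $\eta(1+C_0)\le1/(8t^2)$. By (1),
$$b^T(\bar L+\eta B)^{-1}b\ge\max_\varphi\Big\{2b^T\varphi-\tfrac98\mathcal E(\varphi)-\tfrac1{8t^2}\varphi^TM_s\varphi\Big\}.$$
This is the first inequality of the lemma. The second follows from (1) and $s\le t$. ∎

## Appendix A. Technical Results

The residual polynomial below is a Chebyshev polynomial of the fourth kind. Lottes (2022) proves a sharper form of the inequality. We include a short proof of the form that we use.

**Proposition 17.** Let $T\ge1$ and $\eta=5/T^2$. Let $q(x)$ be $\frac2{2T+1}$ times the coefficient of $z^T$ in
$$\frac{z(1+z)}{(1-z)^2(1-2xz+z^2)} .$$
Then $\big(1-\mu\,q(1-\mu)\big)^2\le\eta/(\eta+\mu)$ for all $\mu\in(0,2]$.

*Proof.* Write $x=1-\mu=\cos2\vartheta$ with $0<\vartheta\le\pi/2$, and put $N=2T+1$. Summing geometric series gives
$$\sum_{j\ge0}(1-\cos2j\vartheta)\,z^j=\frac{\mu\,z(1+z)}{(1-z)(1-2xz+z^2)} .$$
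Hence
$$R:=1-\mu\,q(x)=\frac{1+2\sum_{j=1}^T\cos2j\vartheta}{N}=\frac{\sin N\vartheta}{N\sin\vartheta}.$$
We may assume $R\ne0$. We use the classical identity
$$\frac{N^2}{\sin^2N\vartheta}=\sum_{j=0}^{N-1}\frac1{\sin^2(\vartheta+j\pi/N)} .$$
Two of the angles on the right lie within $\pi/N$ of a multiple of $\pi$, and at least one of these has $j\neq0$. Keep that term and the term $j=0$. Since $\mu=2\sin^2\vartheta$,
$$R^{-2}\ge1+\frac{N^2\sin^2\vartheta}{\pi^2}\ge1+\frac{T^2\mu}5 .\qquad∎$$
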